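# Nearly quartic quantum speedup for diffusion maps and the cost of readout

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion map embeds $N$ data points using the leading eigenvectors of a Gaussian-kernel random walk. Quantum algorithms for it have been compared with particular classical algorithms, which leaves the true speedup open. We prove an unconditional speedup in the query model, readout included. The task is to output the diffusion coordinates of the centroids of $k$ given groups of points, so $k=N$ is the full embedding. We assume a known spectral gap at the truncation threshold. The inverse gap, inverse accuracy, diffusion time and embedding dimension are polylogarithmic in $N$. A quantum computer then needs $\tilde O(k\sqrt N)$ queries to pairwise distances. This is optimal up to logarithms for all $4\le k\le N$ when the ambient dimension $d$ is unrestricted. For every fixed $\delta>0$ and $\mathrm{polylog}\,N\le d\le N$, a classical computer needs $dN^{1-\delta}$ queries in the worst case, even for one coordinate of three centroids. For a constant number of groups, the speedup is thus at least nearly quadratic throughout this range of dimensions, and nearly quartic at $d=N$.

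## I. INTRODUCTION

Manifold learning looks for a few coordinates that describe a high-dimensional dataset. The diffusion map [1] takes them from the slowest modes of a random walk on the data. It uses only pairwise distances, and for a large dataset the number of distances is a main obstacle.

Sornsaeng, Dangniam, Palittapongarnpim and Chotibut [2] proposed a quantum diffusion map. They reported a polylogarithmic eigen-decomposition followed by an $N^2\,\mathrm{polylog}\,N$ readout, and compared this with $O(N^3)$ classical diagonalization. They asked whether the readout can be made cheaper, and whether outputting eigenvectors as quantum states retains an exponential speedup. Later algorithms estimate the coordinates of one point [3], or heat-kernel overlaps from a given block-encoding [4]. Quantum graph sparsification [5] yields the leading eigenvectors with $\tilde O(N^{3/2})$ kernel queries. These works do not determine how the cost of the best classical algorithm grows with $N$.

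We prove lower bounds for both kinds of computer. The output is the diffusion map at resolution $k$: the data are split into $k$ groups, and we ask for the centroid of each group in diffusion coordinates. Under a gap promise, with the other parameters polylogarithmic, the worst-case numbers of distance queries are as follows (see Theorems 1–3).

| | Upper bound | Lower bound |
|---|---|---|
| Classical, $k\ge3$, $\mathrm{polylog}\,N\le d\le N$ | $O(dN)$ | $dN^{1-\delta}$ |
| Quantum, $k\ge4$, $d$ unrestricted | $\tilde O(k\sqrt N)$ | $\tilde\Omega(k\sqrt N)$ |

The classical lower bound is our main result. Deciding whether two large groups lie on the same side of the first diffusion coordinate costs almost as much as reconstructing the whole dataset. For $d=N$ the separation is $\tilde O(\sqrt N)$ versus $N^{2-\delta}$. If a query returns a whole data vector, as in the qRAM model of Ref. [2], it is $\tilde O(\sqrt N)$ versus $N^{1-\delta}$.

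Problems with graph symmetry admit only polynomial speedups in the matrix model [6]. Huang, Li, Ye and Zheng [7] showed that the best exponent is four, using specially constructed promise problems. Quartic gaps are also known in dequantized linear algebra [8], and against the best known algorithms for planted inference [9]. A diffusion map imposes two further constraints. The matrix must be the Gaussian kernel of a Euclidean point set, and the answer must appear in the *first* nontrivial eigenvector of a Markov chain.

We meet these constraints with a layered variant of the labelled block model [10], realized as a network of curves. Noisy edge parities were used earlier to prove $N^{1/2+\Omega(\epsilon)}$ lower bounds for clusterability testing [11]. Our new step is a path-counting bound that stays valid until $N^{1-\delta}$ edges have been discovered. The algorithm is assembled from known tools, credited where they are used.

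Section II defines the problem. Sections III–V describe the algorithm, Sec. VI states the theorems, and Sec. VII discusses their scope. The appendices contain the proofs.

## II. CLASSICAL DIFFUSION MAP

### A. Diffusion coordinates and centroids

For data $x_0,\dots,x_{N-1}\in\mathbb R^d$ and bandwidth $\sigma$, set

$$
K_{ij}=e^{-\|x_i-x_j\|^2/2\sigma},\qquad d_i=\sum_jK_{ij},\qquad D=\mathrm{diag}(d_i).
$$

The transition matrix $P=D^{-1}K$ has stationary distribution $\pi_i=d_i/\sum_jd_j$ and eigenvalues $1=\lambda_0>\lambda_1\ge\dots\ge0$. We take its right eigenvectors $v_l$ orthonormal in $L^2(\pi)$. The vectors $s_l=\sqrt\pi\,v_l$ are then orthonormal eigenvectors of $S=D^{-1/2}KD^{-1/2}$. Write $\kappa_D=\max_id_i/\min_id_i$.

The diffusion map with $m$ coordinates at integer time $t\ge1$ is

$$
\phi(x_i)=\big(\lambda_1^tv_1(i),\dots,\lambda_m^tv_m(i)\big).
$$

Partition the indices into intervals $A_1,\dots,A_k$, called *groups*. Following Lafon and Lee [12], define their masses and centroids by

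$$
p_a=\sum_{i\in A_a}\pi_i,\qquad c_a=\frac1{p_a}\sum_{i\in A_a}\pi_i\,\phi(x_i).
$$

**Problem 1.** We are given $\sigma,t,m,\epsilon$, the partition, and numbers $\theta,\gamma>0$ with the promise

$$
\lambda_m\ge\theta+\gamma,\qquad\lambda_{m+1}\le\theta-\gamma .
$$

With probability at least $2/3$, output $y_1,\dots,y_k\in\mathbb R^m$ such that $\sum_ap_a\|y_a-Oc_a\|^2\le\epsilon^2$ for some orthogonal matrix $O$.

### B. Access to the data

A *distance query* returns $\|x_i-x_j\|^2$. A *feature query* returns one coordinate of one point, and a *vector query* returns a whole point. Quantum algorithms may query in superposition. For gate counts, numbers have polylogarithmically many bits.

Classically, $dN$ feature queries or $N$ vector queries determine the data. Likewise, $O(dN)$ distance queries determine all distances. Indeed, the Gram matrix of the vectors $x_i-x_0$ has rank at most $d$, so pivoted Cholesky factorization recovers it from its diagonal and $d$ columns.

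## III. ROADMAP OF THE QUANTUM ALGORITHM

The algorithm block-encodes the $k\times k$ Gram matrix of the weighted centroids, learns this low-rank matrix, and factors it classically. We use three facts from Ref. [13].

1. If a block-encoded matrix has full column rank and singular values at least $s$, its polar isometry can be block-encoded to error $\eta$ with $O(s^{-1}\log(1/\eta))$ uses.
2. If $S$ is Hermitian and a real polynomial $f$ satisfies $|f|\le1/2$ on $[-1,1]$, then $f(S)$ can be block-encoded with $O(\deg f)$ uses of a block-encoding of $S$.
3. Some polynomial of degree $O(\gamma^{-1}\log(1/\eta))$, bounded by one on $[-1,1]$, is within $\eta$ of the step function at $\theta$ outside $(\theta-\gamma,\theta+\gamma)$.

These costs are logarithmic in the error. We therefore treat the block-encodings as exact, at the price of logarithmic factors and an arbitrarily small constant failure probability.

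## IV. QUANTUM SUBROUTINE FOR THE TRANSITION MATRIX

Define the isometries

$$
T|i\rangle=\sum_j\sqrt{P_{ij}}\,|i,j\rangle,\qquad V|a\rangle=\sum_{i\in A_a}\sqrt{\pi_i/p_a}\,|i\rangle .
$$

A uniform superposition and a rotation controlled by one distance give block-encodings of

$$
|i\rangle\mapsto\sum_j\sqrt{\frac{K_{ij}}N}\,|i,j\rangle,\qquad
|a\rangle\mapsto\sum_{i\in A_a}\sum_j\sqrt{\frac{K_{ij}}{|A_a|N}}\,|i,j\rangle. \tag{1}
$$

Since $K_{ii}=1$, both maps have singular values at least $N^{-1/2}$. Their polar isometries are $T$ and $TV$. Hence $T$ and $V=T^\dagger(TV)$ each cost $\tilde O(\sqrt N)$ queries, whatever the value of $\kappa_D$. So does $S=T^\dagger\,\mathrm{SWAP}\,T$, by Szegedy's identity [14].

Let $f(\lambda)=\lambda^{2t}$ for $\lambda>\theta$ and $f(\lambda)=0$ otherwise. With $\tilde O(\sqrt N(t+\gamma^{-1}))$ queries we obtain a block-encoding of

$$
G=\tfrac12V^\dagger f(S)V=\tfrac12\big(\sqrt p\,\sqrt p^{\,T}+CC^T\big), \tag{2}
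$$

where row $a$ of the $k\times m$ matrix $C$ is $\sqrt{p_a}\,c_a$. Note that $0\preceq G\preceq I$ and $\operatorname{Tr}G\le m$.

## V. READOUT

The following lemma lets us learn $G$ at a cost nearly linear in $k$. It uses a noisy power method with unbiased tomography, an idea of Chen, Gilyén and de Wolf [15].

**Lemma 1.** *Let $G$ be a real symmetric $k\times k$ matrix with $0\preceq G\preceq I$ and $\operatorname{Tr}G\le m$. With $\tilde O(k)\,\mathrm{poly}(m/\eta)$ uses of its block-encoding, one can find, with probability $0.9$, a symmetric $\tilde G$ with $\|\tilde G-G\|\le\eta$. The matrix $\tilde G$ has rank $\mathrm{poly}(m/\eta)$ and is returned in factored form.*

**Algorithm 1 (diffusion map at resolution $k$).**

1. Set $\eta$ to a small constant times $\epsilon^2/m$.
2. Apply amplitude estimation [16] to the second map in Eq. (1). Obtain estimates $\tilde p_a$ of all $p_a$ with relative error $\eta$.
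3. Apply Lemma 1 to Eq. (2).
4. Keep the positive parts of the $m$ largest eigenvalues of $2\tilde G-\sqrt{\tilde p}\sqrt{\tilde p}^{\,T}$. Write the result as $YY^T$, with $Y$ of size $k\times m$.
5. Output row $a$ of $Y$ divided by $\sqrt{\tilde p_a}$.

## VI. COMPLEXITY OF THE DIFFUSION MAP

**Theorem 1 (Quantum upper bound).** *Algorithm 1 solves Problem 1 with*

$$
\tilde O(k\sqrt N)\cdot\mathrm{poly}(m,t,1/\gamma,1/\epsilon)
$$

*distance queries. The same bound holds for all other operations, given qRAM for the partition and the vectors that the algorithm computes.*

A distance query can be simulated by $O(1)$ vector queries and $\tilde O(d)$ gates, so the query bound also holds for vector queries.

**Theorem 2 (Classical lower bound).** *For every $\delta\in(0,1)$ there is a constant $c$ such that the following holds for infinitely many $N$ and all $(\log N)^c\le d\le N$. Take*

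$$
m=t=1,\qquad\epsilon=10^{-3},\qquad\gamma=(\log N)^{-c},
$$

*and restrict to data in $\mathbb R^d$ with $\kappa_D\le2$. For some partition into three groups, and for every refinement of it, any randomized algorithm for Problem 1 needs $dN^{1-\delta}$ queries in the worst case. This holds even if it may mix distance and feature queries. In particular, it needs $N^{1-\delta}$ vector queries.*

**Theorem 3 (Cost of readout).** *For infinitely many $N$ and every $4\le k\le N$, there is a partition into $k$ groups for which any quantum algorithm for Problem 1 needs*

$$
\Omega\big(k\sqrt N/\log^{3/2}N\big)
$$

*distance queries. This holds with $m=t=1$, $\epsilon=10^{-3}$, $\gamma=1/\mathrm{polylog}\,N$ and $\kappa_D\le2$, in a dimension $d<N$ of order $N$.*

The question about eigenvector states has an elementary answer.

**Proposition 4.** *Let the dimension be unrestricted. Even if $\kappa_D\le2$ and $\lambda_1$ is separated from all other eigenvalues by a constant, preparing a state within trace distance $1/10$ of the normalized vector $v_1$ requires $\Omega(N)$ distance queries. With vector queries it requires $\Omega(\sqrt N)$, even if a known basis state has constant overlap with $v_1$.*

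The coherent-state oracle of Ref. [2] can be simulated by two vector queries. Its eigen-decomposition therefore cannot, in general, achieve constant accuracy for the eigenpairs of $P$ in polylogarithmic time.

## VII. DISCUSSION AND CONCLUSION

Under the gap promise, diffusion maps have a provable quantum advantage that survives readout. With distance queries in unrestricted dimension, the advantage is nearly quartic for a constant number of centroids. The exponent falls to $4/3$ for the full embedding, and Theorem 3 shows that no better tomography can prevent this.

These are worst-case results in an oracle model, and the cost of loading the data is not counted. The hard datasets follow networks of curves, and we do not treat random samples from a smooth manifold. A nearly quadratic classical cost requires $d$ close to $N$, as Sec. II B shows.

Two questions remain. One is whether the factor $N^\delta$ in Theorem 2 can be replaced by a polylogarithm. The other is the exact quantum cost when $d\ll N$.

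## REFERENCES

[1] R. R. Coifman and S. Lafon, Appl. Comput. Harmon. Anal. **21**, 5 (2006).

[2] A. Sornsaeng, N. Dangniam, P. Palittapongarnpim and T. Chotibut, *Quantum diffusion map for nonlinear dimensionality reduction*, arXiv:2106.07302.

[3] N. A. Nghiem, T. K. Do, T.-C. Wei and T. V. Phan, arXiv:2508.06355.

[4] R. Qian and X. Li, arXiv:2611.25147.

[5] S. Apers and R. de Wolf, Proc. FOCS (2020), p. 637.

[6] S. Ben-David, A. M. Childs, A. Gilyén, W. Kretschmer, S. Podder and D. Wang, arXiv:2006.12760.

[7] Y. Huang, L. Li, Z. Ye and S. Zheng, arXiv:2611.08919.

[8] S. Chakrabarti, D. Herman, J. L. Kim and G. Ozgul, arXiv:2610.42069.

[9] A. Schmidhuber, R. O'Donnell, R. Kothari and R. Babbush, *Quartic quantum speedups for planted inference*, Proc. SODA (2025).

[10] S. Heimlicher, M. Lelarge and L. Massoulié, *Community detection in the labelled stochastic block model* (2012).

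[11] A. Chiplunkar, M. Kapralov, S. Khanna, A. Mousavifar and Y. Peres, *Testing graph clusterability: algorithms and lower bounds*, Proc. FOCS (2018).

[12] S. Lafon and A. B. Lee, IEEE Trans. Pattern Anal. Mach. Intell. **28**, 1393 (2006).

[13] A. Gilyén, Y. Su, G. H. Low and N. Wiebe, Proc. STOC (2019), p. 193.

[14] M. Szegedy, Proc. FOCS (2004), p. 32.

[15] Y. Chen, A. Gilyén and R. de Wolf, *A quantum speed-up for approximating the top eigenvectors of a matrix*, Proc. SODA (2025).

[16] G. Brassard, P. Høyer, M. Mosca and A. Tapp, Contemp. Math. **305**, 53 (2002).

[17] R. T. Powers and E. Størmer, Commun. Math. Phys. **16**, 1 (1970).

[18] J. von Below, Linear Algebra Appl. **71**, 309 (1985).

[19] Y. Bilu and N. Linial, Combinatorica **26**, 495 (2006).

[20] J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).

[21] R. G. Edwards and A. D. Sokal, Phys. Rev. D **38**, 2009 (1988).

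[22] J. Friedman, Mem. Amer. Math. Soc. **195**, no. 910 (2008).

[23] A. Ambainis, J. Comput. Syst. Sci. **64**, 750 (2002).

[24] C. Dürr, M. Heiligman, P. Høyer and M. Mhalla, SIAM J. Comput. **35**, 1310 (2006).

[25] C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani, SIAM J. Comput. **26**, 1510 (1997).

## APPENDIX A: ANALYSIS OF THE ALGORITHM

### 1. Proof of Lemma 1

Pad $k$ to a power of two.

*Estimating a product.* Let $R$ be a block-encoded real contraction, $x$ a stored unit vector, and $y=Rx$. Let $O$ be the Hadamard transform times a diagonal matrix of random signs. Use a control qubit to interfere the uniform state with the branch that carries $Oy$, and measure.

Control outcome $s=\pm1$ and index $a$, with the block-encoding ancillas at zero, have probability $(k^{-1/2}+s(Oy)_a)^2/4$. Return $Z=s\sqrt k\,O^Te_a$ in that case and $Z=0$ otherwise. Then $\mathbb E[Z\mid O]=y$. For every unit vector $u$,

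$$
\mathbb E\langle u,Z\rangle^2=\tfrac12\,\mathbb E\sum_a(Ou)_a^2\big(1+k(Oy)_a^2\big)\le2,
$$

because $(Ou)_a$ and $(Oy)_a$ have fourth moments at most $3/k^2$.

Average $O(k/(\beta^2\zeta^3))$ samples with the same $O$. By Markov's inequality, except with probability $O(\zeta)$, the result is $y+\xi$ with

$$
\|\xi\|\le\beta/10,\qquad|\langle u,\xi\rangle|\le\beta\zeta/(2\sqrt k).
$$

*Finding a direction.* Suppose $0\preceq R\preceq I$, and let $u$ be a top eigenvector. Start from a random unit vector $x$. Except with probability $O(\zeta)$, it has $|\langle u,x\rangle|\ge\zeta/\sqrt k$.

Estimate $Rx$. If the estimate has norm at least $\beta/4$, return $x$, which then satisfies $x^TRx\ge\|Rx\|^2\ge\beta^2/100$. Otherwise replace $x$ by the normalized estimate and repeat.

If $\|R\|\ge\beta$, each repetition at least doubles $|\langle u,x\rangle|$. Hence, if nothing is returned in $O(\log(k/\zeta))$ repetitions, or an estimate is zero, we may conclude that $\|R\|<\beta$.

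*Deflation.* Take $\beta=\eta^2/9$ and $R=(I-\Pi)G(I-\Pi)$, where $\Pi$ projects onto the span of the vectors returned so far. Each new vector lowers $\operatorname{Tr}R$ by at least $\beta^2/100$, so there are at most $r=100m/\beta^2$ of them. At the end $\|G(I-\Pi)\|\le\sqrt\beta$, and therefore $\|G-\Pi G\Pi\|\le2\eta/3$.

Estimate the entries of $G$ in an orthonormal basis of the range of $\Pi$ to error $\eta/(3r)$, using Hadamard tests. Choosing $1/\zeta=\mathrm{poly}(r,\log k)$ makes the total failure probability at most $0.1$. ∎

### 2. Proof of Theorem 1

The second map in Eq. (1) succeeds with probability $\sum_{i\in A_a}d_i/(|A_a|N)\ge1/N$. Step 2 therefore costs $\tilde O(k\sqrt N/\eta)$ queries. Lemma 1 and Sec. IV bound the cost of step 3.

The matrix in step 4 is within $O(\eta)$ of $CC^T$ in operator norm. Since $CC^T$ is positive semidefinite of rank at most $m$, the same holds for $YY^T$. The Powers–Størmer inequality $\|\sqrt A-\sqrt B\|_F^2\le\|A-B\|_1$ [17] gives

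$$
\min_O\|Y-CO\|_F^2\le\big\|\sqrt{YY^T}-\sqrt{CC^T}\big\|_F^2=O(m\eta).
$$

Using $\tilde p_a$ in place of $p_a$ in step 5 adds $O(\eta\sqrt m)$ to the weighted error, so the total is at most $\epsilon$.

Each stored vector takes $\tilde O(k)$ time to write and polylogarithmic time to prepare as a state. All classical linear algebra acts on matrices with $k$ rows and $\mathrm{poly}(m/\eta)$ columns. ∎

## APPENDIX B: FROM GRAPHS TO GAUSSIAN DATA

Let $\Gamma$ be a loopless $\Delta$-regular multigraph on $M$ vertices, with $\Delta\ge3$ and $M$ large. Assign unit vectors $\xi_e$ to its edges and $\zeta_u$ to its vertices. We require that distinct vectors in either family have inner product at most $1/4$ in absolute value, and that adjacent vertices have orthogonal vectors.

Put $h=3\lceil\log_2(M\Delta)\rceil$. For $0\le s\le2h$ let

$$
\alpha_s=\min(s,h),\qquad\beta_s=h+\tfrac12-\max(0,s-h).
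$$

Let $\mathbf 1_j$ denote $j$ ones followed by zeros. For each edge $e$ at a vertex $u$, define the points

$$
x_{u,e,s}=\big(\mathbf 1_{2\alpha_s}\otimes\xi_e,\ \mathbf 1_{2\beta_s}\otimes\zeta_u\big), \tag{B1}
$$

where the two indicator vectors have lengths $2h$ and $2h+1$. The point with $s=0$ depends only on $u$ and is counted once. We call it the *centre*, and we call all the points belonging to $u$ its *star*. There are $N=M(2h\Delta+1)$ points.

**Lemma 2.** *Let the normalized adjacency matrix $W$ of $\Gamma$ have eigenvalues $1=w_0\ge w_1\ge\cdots$. Suppose that, for some $w_*\ge0$ and $g>0$,*

$$
w_2\le w_*,\qquad w_*+g\le w_1\le1-g .
$$

*Then the data (B1) have $\kappa_D\le2$ and satisfy the promise of Problem 1 with $m=t=1$. The parameters $\sigma,\theta,\gamma$ depend only on $M,\Delta,w_*,g$, and $1/\gamma\le\mathrm{poly}(h,\Delta,1/g)$.*

*Let $F$ be a unit eigenvector for $w_1$, and write $F[Y]=|Y|^{-1/2}\sum_{u\in Y}F_u$. Partition the vertices into sets $Y_a$ and group their stars accordingly. From a solution for this partition, or for any refinement, one can compute without queries a vector within $\epsilon+O(1/h)$ of $\pm\tau\,(F[Y_a])_a$, where $\tau\ge1/5$.*

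*Proof.* Let $\Gamma'$ be obtained by subdividing every edge into a path of length $\ell=4h+1$. Its vertices correspond to the data points. Half the squared distance between two points is

$$
\varrho=\alpha+\alpha'-2\min(\alpha,\alpha')\langle\xi,\xi'\rangle+\beta+\beta'-2\min(\beta,\beta')\langle\zeta,\zeta'\rangle. \tag{B2}
$$

Thus $\varrho=1$ for neighbours in $\Gamma'$, and $\varrho\ge3/2$ for all other distinct pairs. If the points share neither a vertex nor an edge of $\Gamma$, then $\varrho\ge\frac34(2h+1)\ge h$. This covers all but $O(h\Delta)$ partners of each point.

Write $\eta=e^{-1/\sigma}\le1/2$, so that the kernel is $\eta^\varrho$ and $N\eta^h\le\eta^2$. If $\mathcal L$ is the combinatorial Laplacian of $\Gamma'$, then for small $\eta$, in operator norm,

$$
S=I-\eta\mathcal L+O(h\Delta\eta^{3/2}+\Delta^2\eta^2). \tag{B3}
$$

*Spectrum of $\mathcal L$.* We use the standard calculation for subdivided networks [18]. Consider an eigenfunction $f$ with eigenvalue $2-2\cos\omega$, where $0<\omega<\pi/\ell$, and values $F$ at the centres. At position $s$ on a path from $u$ to $v$ it equals

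$$
\frac{F_u\sin((\ell-s)\omega)+F_v\sin(s\omega)}{\sin\ell\omega}. \tag{B4}
$$

The eigenvalue equations at the centres are equivalent to $WF=\psi(\omega)F$, where

$$
\psi(\omega)=\cos\ell\omega+(1-2/\Delta)\tan(\omega/2)\sin\ell\omega .
$$

On $[0,\pi/\ell]$ we have $|\psi'|\le3\ell$. Also $\ell\tan(\omega/2)\cos\ell\omega\le\frac12\sin\ell\omega$, which gives $\psi'\le(\frac32-\ell)\sin\ell\omega$. So $\psi$ decreases strictly from $1$ to $-1$.

Let $\Lambda_*=2-2\cos\psi^{-1}(w_*)$. It follows that, for some $g_0=\Theta(g^2/\ell^2)$, the lowest eigenvalues of $\mathcal L$ satisfy

$$
\Lambda_0=0,\qquad g_0\le\Lambda_1\le\Lambda_*-g_0,\qquad\Lambda_2\ge\Lambda_* .
$$

Choose $\sqrt\eta=g_0/(h^2\Delta)$. The error in (B3) is then $O(\eta g_0/h)$, and $d_i=1+O(\eta\Delta)$. The promise holds with $\theta=1-\eta(\Lambda_*-g_0/2)$ and $\gamma=\eta g_0/4$. By the Davis–Kahan theorem, $s_1$ is within $O(1/h)$ of $\pm f/\|f\|$, where $f$ is the eigenfunction for $\Lambda_1$.

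*Averages over stars.* Since $w_1>0>\psi(2\pi/3\ell)$, this eigenfunction has $\ell\omega<2\pi/3$. Averaging (B4) over the edges at $u$ replaces $F_v$ by $w_1F_u$. By concavity, $\sin((\ell-s)\omega)\ge\frac12\sin\ell\omega$ for $s\le2h$. Hence the mean of $f$ on each star is $F_u$ times a common factor of at least $1/2$.

Both coefficients in (B4) are at most $2/\sqrt3$, so $\|f\|^2\le1+\frac{16}3\cdot2h\Delta\le6N/M$. The overlap of $f/\|f\|$ with the uniform unit vector on group $a$ is therefore $\tau F[Y_a]$, with $\tau\ge1/(2\sqrt6)>1/5$.

Finally, give each point the output value of its group in the refinement. Average these values over each original group $A_a$, and multiply by $\sqrt{|A_a|/N}$. Averaging with weights $\pi$ does not increase the error, and $\pi$ is uniform up to a factor $1+O(1/h)$. This gives the required vector. ∎

*Signed graphs.* We apply Lemma 2 to double covers. Given a graph with edge signs $\chi_e$, its cover has vertices $(u,\pm)$. An edge $e=uv$ lifts to the two edges joining $(u,s)$ to $(v,s\chi_e)$, for $s=\pm$. The adjacency matrix of the cover acts as the unsigned adjacency matrix on functions even in $s$, and as the signed one on odd functions [19].

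## APPENDIX C: PROOF OF THEOREM 2

### 1. A planted instance

Let $n$ be a large power of two, and set

$$
L=9\log_2n,\qquad J=L^{\lceil20/\delta\rceil},\qquad\mu=L^4/\sqrt J,\qquad\Delta=(L-1)J .
$$

Take $L$ layers of $n$ vertices. Between every two distinct layers place $J$ independent uniformly random perfect matchings, called *colours*. In each colour, call the vertices of one layer *heads* and those of the other *tails*.

Draw a uniform sign $b$. Give the vertices hidden spins $z_u$:

- $z_u=+1$ in the first third of the layers;
- $z_u=b$ in the last third;
- independent uniform signs in the middle third.

Given the graph and the spins, the edge signs are independent. They satisfy $\mathbb E\chi_{uv}=\mu z_uz_v$ between consecutive layers and $\mathbb E\chi_{uv}=0$ otherwise. Let $\Gamma$ be the double cover.

Condition on $z$. The expected normalized unsigned matrix has eigenvalues $1$, $0$ and $-1/(L-1)$, with $1$ simple. The expected normalized signed matrix has eigenvalues $0$ and

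$$
e_j=\frac{2\mu}{L-1}\cos\frac{\pi j}{L+1},\qquad j=1,\dots,L .
$$

Before normalization, each matrix is a sum of independent signed partial permutation matrices whose squares sum to $\Delta I$. For independent centred symmetric summands of bounded norm and total variance at most $\Delta\ge\log n$, in dimension $\mathrm{poly}(n)$, the matrix Bernstein inequality [20] gives norm $O(\sqrt{\Delta\log n})$ with probability $1-o(1)$.

After normalization, the fluctuation is thus $O(J^{-1/2})=O(\mu/L^4)$, whereas $e_1-e_2=\Theta(\mu/L^3)$. With probability $1-o(1)$, Lemma 2 applies with $g=(e_1-e_2)/3$ and $w_*=e_2+g$. Moreover, up to sign, $F$ is within $O(1/L)$ of the vector

$$
(u,s)\mapsto\frac{s\,z_u}{\sqrt{n(L+1)}}\,\sin\frac{\pi\,\mathrm{layer}(u)}{L+1}.
$$

Let $Y_1$ and $Y_2$ consist of the vertices $(u,+)$ in the first and last thirds respectively, and let $Y_3$ be the rest. Then

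$$
F[Y_1]=\frac{\sqrt3}{2\pi}+o(1),\qquad F[Y_2]=b\,\frac{\sqrt3}{2\pi}+o(1).
$$

By Lemma 2, a solution of Problem 1 reveals $b$.

### 2. Embedding in dimension $d$

Fix a power of two $C$ with $8\le C\le n$. In each colour, split the tails into $C$ public *classes* of size $n/C$.

There are $n$ unit vectors in $\mathbb R^{O(\log n)}$ whose pairwise inner products are at most $1/4$ in absolute value, for example normalized random sign vectors. Use mutually orthogonal copies of this family as follows.

- For the vertex vectors $\zeta$, use one copy for each layer and sheet $\pm$.
- For the edge vectors $\xi$, use one copy for each colour, class and sheet. The vector of a lifted edge is a public injective function of its colour and lifted tail.

The dimension is $C\,\mathrm{polylog}\,n$, and $N=n\,\mathrm{polylog}\,n$. For each $d$ in the theorem we can thus choose $C\ge d/\mathrm{polylog}\,N$ and pad with zeros.

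Points on the tail half of an edge are public. By (B1) and (B2), every distance or feature query can be answered using at most one of the following queries to a single colour.

- **Type I.** Name a head and a class. If the head's partner lies in that class, receive the edge and its sign. Otherwise the query *fails*.
- **Type II.** Name two distinct heads. If their partners lie in the same class, receive both edges and their signs. Otherwise the query fails.

We show that a deterministic algorithm with $Q=Cn^{1-\delta}$ such queries guesses $b$ with probability $1/2+o(1)$. Since $Q\ge dN^{1-2\delta}$ for large $n$, Yao's principle then proves the theorem, after renaming $\delta$.

### 3. What the algorithm discovers

Call a head or tail *free* if its edge in the relevant colour has not been revealed. We may assume that queries name only free heads and are never repeated.

We give the algorithm extra information. Once a free head has taken part in $C/8$ failed queries, we reveal its edge. Once a class has taken part in $n/8$ failed type I queries, we reveal the edges at its free tails, one at a time. Signs are revealed too. These rules reveal at most $16Q/C+8Q/C$ edges. We stop the process if the total number of revealed edges reaches $n/8$.

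The graph is independent of the spins. Given the history, each matching is therefore uniform among those consistent with the answers.

**Claim.** *If at most $n/8$ edges are known, a given free head $u$ is matched to a given free tail $v$ with conditional probability at most $2/n$.*

*Proof.* Take a consistent matching containing $uv$, and exchange the partners of $u$ and another head $u'$. The result is consistent unless one of the following holds.

1. The head $u'$ is not free.
2. A failed query involving $u$ forbids the class of the partner of $u'$.
3. A type I query on $u'$ and the class of $v$ has failed.
4. A type II query has failed on $u'$ and a head matched into the class of $v$.

Each case excludes at most $n/8$ heads; in cases 2 and 4 the count is $(C/8)(n/C)$. At least $n/2$ choices remain, counting $u'=u$. The new matching determines both $u'$ and the old matching, which proves the claim. ∎

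Call the conditional probability that a step reveals a given coloured pair the *exposure* of that pair in that step. Applying the claim once or twice gives two facts.

- A query reveals at most $4/C$ edges in expectation.
- The total exposure of each coloured pair, over the whole process, is at most $7/n$. Its one possible type I query contributes at most $2/n$. Its at most $C/8$ type II queries contribute at most $4/(nC)$ each. The extra revelations contribute at most $4/n$.

Suppose that before each step we mark some pairs, based on the history. Let $X$ count the pairs revealed while marked, and let $\Lambda$ be the total exposure of pairs while marked. Since $X$ grows by at most two per step, $e^{X/2-\Lambda}$ is a supermartingale. Hence

$$
\Pr[X>2\Lambda+8\ln n]\le n^{-4}. \tag{C1}
$$

Apply this to all pairs revealed by queries. With probability $1-o(1)$, at most $q=33n^{1-\delta}$ edges are revealed in total, so the process is not stopped.

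### 4. Counting discovered paths

**Lemma 3.** *Let $\nu=4\mu$. With probability $1-o(1)$, the sum of $\nu^{\mathrm{length}}$ over all self-avoiding paths of revealed edges is at most $2n^2$.*

*Proof.* Call a vertex *touched* once an incident edge has been revealed. We build a rooted forest as edges appear. If exactly one endpoint is untouched, it becomes a child of the other. If both are untouched, the head becomes a root and the tail becomes its child. If both were already touched, the edge is a *collision* and is left out of the forest.

Let $\mathcal D_r(a)$ be the set of descendants of $a$ exactly $r$ generations below it. Its size is at most $\min(\Delta^r,n)$. Mark the pairs whose endpoints are both touched, with at least one in $\mathcal D_r(a)$. At most $2qJ|\mathcal D_r(a)|$ coloured pairs are ever marked. By (C1) and a union bound over $a$ and $r$, with probability $1-o(1)$ every $\mathcal D_r(a)$ contains at most

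$$
\rho_r=O\big(Jn^{-\delta}\min(\Delta^r,n)+\log n\big)
$$

endpoints of collisions, counted with multiplicity.

On the touched vertices, let $B$ be the adjacency matrix of the collisions. Let $U_r(u,a)$ be the indicator of $u\in\mathcal D_r(a)$, and put $U=\sum_{r\ge0}\nu^rU_r$. A self-avoiding path consists of forest segments separated by collisions, and each segment first ascends and then descends. The required sum is therefore at most

$$
\sum_{j\ge0}\mathbf 1^TU\,(\nu\,U^TBU)^j\,U^T\mathbf 1. \tag{C2}
$$

Every vertex has at most one ancestor in each generation. So $U_r^TBU_{r'}$ has row sums at most $\rho_r$ and column sums at most $\rho_{r'}$. Its norm is at most $\sqrt{\rho_r\rho_{r'}}$, and

$$
\|U^TBU\|\le\Big(\sum_r\nu^r\sqrt{\rho_r}\Big)^2 .
$$

Put $r_0=\log n/\log\Delta$. Since $\nu^2\Delta\le L^{10}$ and $\Delta\ge L^{20/\delta}$, every $r\le r_0$ satisfies $\nu^r\Delta^{r/2}\le L^{5r_0}\le n^{\delta/4}$. For $r>r_0$ we have $\nu^r\sqrt n\le\nu^{r-r_0}n^{\delta/4}$. Consequently

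$$
\sum_r\nu^r\sqrt{\rho_r}=O\big(\sqrt J\,n^{-\delta/4}\log n+\sqrt{\log n}\big)=O(\sqrt{\log n}).
$$

As $\nu\le4L^{-6}$, this gives $\|\nu\,U^TBU\|=o(1)$. Finally $\|U^T\mathbf 1\|_2\le\|U^T\mathbf 1\|_1\le4q\le n$, so (C2) is at most $2n^2$. ∎

### 5. The planted bit stays hidden

Given the final history, the posterior law of $(z,b)$ is proportional to its prior times

$$
\prod_{uv}(1+\mu\chi_{uv}z_uz_v)=\prod_{uv}\Big(1-\mu+2\mu\,\mathbb 1[\chi_{uv}z_uz_v=1]\Big).
$$

The product runs over revealed edges between consecutive layers. Adaptivity does not affect this formula, because the queries are functions of the history and the graph is independent of the spins.

We use the Edwards–Sokal coupling [21]. Given the spins, declare each of these edges with $\chi_{uv}z_uz_v=1$ *open*, independently with probability $2\mu/(1+\mu)$. Given the open edges, the spins then follow their prior conditioned on satisfying those edges.

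Suppose no open path joins the first and last thirds. Flip $b$, the last third, and every spin joined to it by an open path. This preserves the conditional law, so $b$ is uniform in this case.

An open path joining the two thirds has length at least $L/3=3\log_2n$. A given path is open with probability at most $(2\mu)^{\mathrm{length}}$. On the event of Lemma 3,

$$
\big|\mathbb E[b\mid\text{history}]\big|\le2^{-L/3}\cdot2n^2=2/n .
$$

The algorithm thus guesses $b$ with probability $1/2+o(1)$, which proves Theorem 2. ∎

## APPENDIX D: QUANTUM LOWER BOUNDS

### 1. Proof of Theorem 3

*The instance.* Let $n$ be a large power of two, and let $k'\ge2$ be the largest power of two not exceeding $\min(k-2,n)$. Fix a simple $6$-regular graph on $n$ vertices whose second adjacency eigenvalue is at most $5$. Such graphs exist for all large $n$ [22].

Take two copies $U$ and $U'$ of this graph and double every edge. In $U$, both parallel edges have sign $+$. In $U'$, they have opposite signs. Index each copy by $[k']\times\mathbb Z_{n/k'}$.

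The hidden input consists of a permutation $\rho$ of $[k']$, shifts $r_a$, and signs $b_a$, all uniform. Join $(a,i)\in U'$ to $(\rho(a),i+r_a)\in U$ by an edge of sign $b_a$. Let $\Gamma$ be the $13$-regular double cover.

Multiplying the coordinates in block $a$ of $U'$ by $b_a$ removes the signs $b_a$ from the signed matrix. On vectors constant on $U$ and on $U'$, the unsigned and signed matrices are then

$$
\begin{pmatrix}12&1\\1&12\end{pmatrix},\qquad\begin{pmatrix}12&1\\1&0\end{pmatrix}.
$$

On the orthogonal complement, all their eigenvalues are at most $11$. Thus $w_1=(6+\sqrt{37})/13$, and Lemma 2 applies with $w_*=11/13$ and $g=1/20$.

Use orthonormal vectors $\zeta$ and $\xi$, indexing each hidden edge by its lifted endpoint in $U$. Then $N=\Theta(n\log n)$, and $d=M(15h+1)<N$.

Take as groups $Y_0=U\times\{+\}$, the blocks $Y_a$ of $U'\times\{+\}$, and the remainder. Refine them arbitrarily to obtain $k$ groups. The top eigenvector of the second matrix gives

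$$
F[Y_0]>0.7,\qquad b_aF[Y_a]>0.058/\sqrt{k'}.
$$

By Lemma 2, a solution with $\epsilon=10^{-3}$ determines the overall sign and at least $90\%$ of the $b_a$. An algorithm for Problem 1 therefore guesses $b_a$, for uniform $a$, with probability at least $0.6$.

*The adversary bound.* A distance query reduces to $O(1)$ queries to the table $X(a,j,r)$, which equals $b_a$ if $(j,r)=(\rho(a),r_a)$ and is zero otherwise. We use the adversary method [23], with an edge exchange like the one used for connectivity in Ref. [24].

From a random $X$, form $X'$ as follows. Choose distinct $a,a'$ uniformly, exchange $\rho(a)$ and $\rho(a')$, redraw both shifts, and negate both signs. The law of $(X,X',a,a')$ is symmetric under exchanging $X$ and $X'$.

Let $\psi_X$ be the state of the algorithm on input $X$, and let $\Phi=\mathbb E\langle\psi_X|\psi_{X'}\rangle$. Initially $\Phi=1$. At the end, the guesses for $b_a$ show that the mean trace distance between the two states is at least $0.2$. Hence $|\Phi|\le\sqrt{0.96}$.

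The two tables differ in four entries. Let $e$ be the nonzero entry of $X$ in row $a$, and let $\Pi_e$ project onto queries to $e$. By symmetry, one query changes $\Phi$ by at most

$$
8\,\mathbb E\big[\|\Pi_e\psi_X\|\,\|\Pi_e\psi_{X'}\|\big].
$$

Given $X$, the entry $e$ is uniform among $k'$ possibilities. Given $X'$, it is uniform among $(k'-1)n$ possibilities. By the Cauchy–Schwarz inequality, the change is at most $8/\sqrt{k'(k'-1)n}$. The number of queries is therefore

$$
\Omega(k'\sqrt n)=\Omega\big(k\sqrt N/\log^{3/2}N\big).\qquad∎
$$

### 2. Proof of Proposition 4

Place the points at distinct vertices of a regular simplex, except for one coinciding pair $x_i=x_j$. Scale the simplex so that the kernel between distinct vertices is $1/N$. The degrees are $3-2/N$ on the pair and $2-1/N$ elsewhere.

Up to an error $O(N^{-1/2})$ in operator norm,

$$
S=\frac13\begin{pmatrix}1&1\\1&1\end{pmatrix}\oplus\frac12\Big(I+\frac{\mathbf 1\mathbf 1^T}{N-2}\Big).
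$$

So $\lambda_1=2/3+o(1)$ and $\lambda_2=1/2+o(1)$, and the normalized $v_1$ is $(|i\rangle+|j\rangle)/\sqrt2+o(1)$. Measuring a constant number of approximate copies reveals the pair.

With distance queries, finding the pair is unstructured search among $\binom N2$ items, which takes $\Omega(N)$ queries [25]. For vector queries, fix $i=0$ and give every point other than $x_j$ a public location. Finding $j$ is then search among $N-1$ items, which takes $\Omega(\sqrt N)$ queries, although $|0\rangle$ has constant overlap with $v_1$. ∎
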